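# Empirical Covering Numbers in Margin Bounds Do Not Concentrate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relative deviation margin bounds of Cortes, Mohri and Suresh depend on the expectation of an empirical $\ell_\infty$ covering number. We ask whether this covering number can be read off the training sample. For binary classes, its logarithm is the VC entropy, which is sharply concentrated. We show that concentration fails for real-valued classes. With probability close to $1/2$, two samples of the same size $m$ can have entropies that differ by a constant factor, even when both entropies are polynomially large in $m$. This is the worst possible order of fluctuation, since the factor is asymptotically at most two. Nevertheless, the relative deviation margin bound holds with the observed covering number, and with the leading constant of a single hypothesis.

## 1 Introduction

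Relative deviation margin bounds control the error $R(h)$ of a predictor by its empirical margin loss $\widehat R^\rho_S(h)$, with a complexity term that shrinks with the error. Let $N(S)$ be the $\ell_\infty$ covering number, at radius $\rho/2$ on a sample $S$, of the hypothesis set truncated to $[-\rho,\rho]$. Cortes, Mohri and Suresh (2020, Section 3) showed that, with probability at least $1-\delta$, every hypothesis satisfies
$$
R(h)-\widehat R^\rho_S(h)\le \sqrt{4R(h)\,\frac{\log \mathbb E[N(x_1^{2m})]+\log\frac4\delta}{m}}. \tag{1}
$$
The expectation is over an unknown distribution, and the learner sees only $N(S)$. This raises a question.

> *Is $\log N(S)$ concentrated, so that the value observed on one sample is representative of the others? If it is not, can it still be used in (1)?*

There are good reasons to expect concentration. The entropy $\log N(S)$ is monotone and subadditive in $S$, and one point changes it by at most one bit. The VC entropy, the empirical VC dimension and empirical Rademacher averages are all concentrated (Boucheron, Lugosi and Massart, 2013).

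Our main result is that the $\ell_\infty$ entropy is not (Section 3). We then bound how large and how frequent its fluctuations can be (Section 4), and answer the second question positively (Section 5).

### 1.1 Previous work and our contributions

**Concentration of entropies:** Boucheron, Lugosi and Massart (2000) used Han's inequality to show that the VC entropy is self-bounding. In particular, when it is measured in bits, its variance is at most its mean. General subadditive Lipschitz functions need not concentrate: Vondrák (2010) gives one that jumps as the size of its argument crosses a threshold. We know of no earlier result deciding which behavior covering numbers follow. *Our contribution:* We realize such a jump with a hypothesis set. As a result, the worst-case variance of $\log N(S)$ is of the order of the square of its mean. The geometric part of the construction was suggested by the nearly complete graphs of Alon, Moitra and Sudakov (2012), which decompose into large induced matchings. The matching upper bound is a standard use of an inequality of Talagrand (1995).

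**Bounds with observed complexities:** Shawe-Taylor and Williamson (1999) and Antos, Kégl, Linder and Lugosi (2002) gave margin bounds computable from the sample. They pass through the fat-shattering dimension, at the price of a smaller scale and of logarithmic factors in $m$. For classes of sets, Portier (2026) reduced the $4$ inside the logarithm of (1) to $3/2$. That bound uses the worst-case growth function on $2m$ points and keeps the leading constant $4$. *Our contribution:* We replace $\mathbb E[N(x_1^{2m})]$ by $N(S)$ at the same radius, and the leading constant by the optimal value $2$. Like Høgsgaard (2026) and Hanneke and Kontorovich (2026), we use ghost points that are all misclassified. We combine them with the Harris inequality.

## 2 Covers and re-encoding

This section fixes notation and states the lemma behind our construction.

Let $\mathscr H$ be a nonempty set of functions from $\mathscr X$ to $\mathbb R$, taken countable to avoid questions of measurability. Fix $\rho>0$, and let $\mathscr H_\rho$ consist of the truncations of these functions to $[-\rho,\rho]$. For a sample $S$, let $\mathcal N_\infty(\mathscr H_\rho,r,S)$ be the least number of closed $\ell_\infty$ balls of radius $r$, with arbitrary centers, that cover the restriction of $\mathscr H_\rho$ to $S$. We write $N(S)=\mathcal N_\infty(\mathscr H_\rho,\rho/2,S)$. With $+$ denoting concatenation,
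$$
N(S)\le N(S+S')\le N(S)N(S'),\qquad N(x)\le 2\ \text{ for a single point }x. \tag{2}
$$

The lemma describes a set of *types* and a much smaller set of *centers*. A type can be replaced by a center at the cost of being wrong on just two points, and there is great freedom in choosing those points.

**Lemma 1.** *Fix $\kappa\in(0,\frac1{10})$. There are $C\ge1$ and $\gamma\in(0,1]$ such that the following holds for every integer $b\ge15$. There exist a set $F$ of $n=8^b$ points, finite sets $\mathscr V$ and $\mathscr C$, and functions $g_v,g_z\colon F\to\mathbb R$ for $v\in\mathscr V$ and $z\in\mathscr C$. There is also a partially defined map $\Phi(v,p)\in\mathscr C$, where $v\in\mathscr V$ and $p$ is a two-element subset of $F$. They satisfy:*

- *(a) $|\mathscr C|\ge4^b$, $\;e^{b/4}|\mathscr C|\le|\mathscr V|\le e^{Cb}$, and $n\le e^{Cb}$.*
- *(b) For each $v$, any $2^b+1$ points of $F$ contain a pair $p$ for which $\Phi(v,p)$ is defined.*
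- *(c) If $z=\Phi(v,p)$, then $|g_z(x)-g_v(x)|\le2\kappa$ for all $x\notin p$.*
- *(d) If $\Phi(v,p)=\Phi(v',p')$ and $v\ne v'$, then $g_{v'}(x)\ge g_v(x)+1-3\kappa$ for some $x\in p$.*
- *(e) For each $v$, at most $4e^{-4\gamma b}n$ points $x$ have $|g_v(x)|>\kappa$.*

Appendix A contains the proof. The functions are linear forms evaluated on nearly orthogonal vectors, and $\Phi$ adds two of these vectors to the weight vector.

## 3 Fluctuations of covering numbers – Lower bound

We now state the main result. It holds even when the larger entropy is measured at almost twice the radius of the smaller one.

**Theorem 2 (Non-concentration).** *Fix $\rho>0$ and $\lambda\in[\frac12,1)$. There is $c=c(\lambda)>0$ such that the following holds for every sufficiently large $m$ and every integer $1\le k\le m^c$. There exist a distribution on a finite set $\mathscr X$, a finite set $\mathscr H$ of functions from $\mathscr X$ to $[-\rho,\rho]$, and a number $a\in[ck\log m,\,k\log m]$ such that an i.i.d. sample $S$ of size $m$ satisfies*
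$$
\mathbb P\big[\log\mathcal N_\infty(\mathscr H,\tfrac\rho2,S)\le a\big]\ge\tfrac12-o(1),
\qquad
\mathbb P\big[\log\mathcal N_\infty(\mathscr H,\lambda\rho,S)\ge(1+c)a\big]\ge\tfrac12-o(1).
$$
*The $o(1)$ terms tend to zero as $m\to\infty$, uniformly in $k$.*

The proof is in Appendix B. The points of $F$ are made rare, so that each is sampled with probability about $1/2$. A hypothesis consists of $k$ types and a set $T$ containing roughly half of $F$. Additional points, all of which are sampled with high probability, record which centers the hypothesis can reach through pairs inside $T$.

If the sample contains slightly fewer than half of the rare points, every $T$ contains suitable unsampled pairs, and the centers form a cover. If it contains slightly more than half, $T$ can lie inside the sample, and all types are separated.

The theorem does not depend on conventions. The centers of the small cover belong to $\mathscr H$, and the lower bound comes from a packing, so the result also holds for internal covers and for packing numbers. For open balls, take $\lambda>1/2$ and shrink $\mathscr H$ slightly. Since $a$ can exceed $m^c$, the gap cannot be absorbed by an error term of the form $\sqrt a\,\mathrm{polylog}(m)$.

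## 4 Fluctuations of covering numbers – Upper bounds

The next result shows that the constant factor in Theorem 2 cannot exceed two.

**Theorem 3.** *For every hypothesis set, distribution, sample size and $t>0$,*
$$
\mathbb P[N(S)\le t]\le t/\sqrt{\mathbb E[N(S)]}.
$$
*Consequently, with probability at least $1-2\delta$,*
$$
\tfrac12\log\mathbb E[N(S)]-\log\tfrac1\delta\;\le\;\log N(S)\;\le\;\log\mathbb E[N(S)]+\log\tfrac1\delta .
$$

*Proof.* Let $A=\{N\le t\}$, and assume $\mathbb P[A]>0$. For $S=(x_i)$, let $q(S)$ be the minimum, over $(x_i'),(x_i'')\in A$, of the number of indices with $x_i\notin\{x_i',x_i''\}$. Talagrand (1995, Theorem 3.1.1) proved that $\mathbb E[2^{q(S)}]\le\mathbb P[A]^{-2}$ for any product measure. By (2), $N(S)\le t^22^{q(S)}$, which gives the first claim. For the second, take $t=\delta\sqrt{\mathbb E[N(S)]}$ and use Markov's inequality for the upper tail. ∎

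**Corollary 4.** *For every hypothesis set and distribution, $\operatorname{Var}[\log N(S)]=O(1+(\mathbb E\log N(S))^2)$. In the examples of Theorem 2, $\operatorname{Var}[\log N(S)]=\Omega((\mathbb E\log N(S))^2)$ and the mean tends to infinity.*

*Proof.* By Markov's inequality, $\log N\le2\,\mathbb E\log N$ with probability at least $1/2$. Theorem 3 then gives $\log\mathbb EN\le4\,\mathbb E\log N+\log4$. The upper bound follows because $\mathbb P[\log N>\log\mathbb EN+s]\le e^{-s}$.

In Theorem 2, the variance is at least $(\frac14-o(1))c^2a^2$ and the mean is at least $(\frac12-o(1))a$. Theorem 3 with $t=e^a$ gives $\mathbb E\log N\le\log\mathbb EN\le2a+O(1)$. ∎

For a fixed distribution, such fluctuations occur only at exceptional sample sizes.

**Proposition 5.** *Let $e_m=\mathbb E[\log_2N(x_1^m)]$. For every $\ell\ge1$,*
$$
\frac1\ell\sum_{m=\ell+1}^{2\ell}\operatorname{Var}[\log_2N(x_1^m)]\le2e_\ell .
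$$

*Proof.* By (2), deleting the $i$th point lowers $\log_2N$ by some $\Delta_i\in[0,1]$. The Efron–Stein inequality bounds the variance by $\sum_i\mathbb E\Delta_i^2\le m(e_m-e_{m-1})$. Summing over $m$ gives at most $2\ell(e_{2\ell}-e_\ell)$, and $e_{2\ell}\le2e_\ell$ by (2). ∎

## 5 Relative deviation margin bounds – Observed covering numbers

We return to learning guarantees. For a distribution $\mathscr D$ on $\mathscr X\times\{-1,+1\}$, let $R(h)=\mathbb P[yh(x)<0]$. Let $\widehat R^\rho_S(h)$ be the fraction of points of $S$ with $yh(x)<\rho$. If ties $yh(x)=0$ are counted as errors, the results of this section hold, with the same proofs, for covers by open balls.

By (2) and Theorem 3, $\log\mathbb E[N(x_1^{2m})]\le4\log(N(S)/\delta)$ with probability at least $1-\delta$. Substituting in (1) gives an observable bound with leading constant $16$. Theorem 2 shows that comparing the expected entropy with the observed one must lose a constant factor, even at equal sample sizes. A direct argument avoids the loss.

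**Theorem 6.** *For any $\mathscr H$, $\rho>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$ over $S\sim\mathscr D^m$, every $h\in\mathscr H$ satisfies*
$$
R(h)-\widehat R^\rho_S(h)\le\sqrt{2R(h)\,\frac{\log N(S)+\log\frac{60}\delta}{m}} .
$$

The proof is in Appendix C. Apart from the number $60$, this is what the Chernoff bound and a union bound would give if the observed cover had been fixed before the sample was drawn.

The constant $2$ cannot be lowered. To see this, take a single $\pm\rho$-valued hypothesis with small error, apply the central limit theorem as $m\to\infty$, and then let $\delta\to0$.

**Corollary 7.** *Let $\beta_S=\frac2m\log\frac{60N(S)}\delta$. With probability at least $1-\delta$, for all $h\in\mathscr H$ and all $\alpha\in(1,2]$,*
$$
R(h)-\widehat R_S^\rho(h)\le\min\Big\{\sqrt[\alpha]{R(h)}\;\beta_S^{1-1/\alpha},\ \sqrt{\widehat R^\rho_S(h)\,\beta_S}+\beta_S\Big\}.
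$$

*Proof.* The left side is at most both $R(h)$ and $\sqrt{R(h)\beta_S}$. A weighted geometric mean of these gives the first term. Solving the inequality of Theorem 6 for $\sqrt{R(h)}$ gives the second. ∎

## 6 Conclusion

The empirical $\ell_\infty$ entropy can fluctuate by a constant fraction of its mean, yet its observed value can be used in relative deviation margin bounds with the optimal leading constant. Two questions remain open. Our constant $c$ is very small, and we do not know where in $[1+c,2]$ the largest possible ratio lies. We also do not know whether Theorem 2 extends to radii that differ by a factor of two or more.

## Appendix A. Covers and re-encoding

*Proof of Lemma 1.* Let $F$ be the field with $n=8^b$ elements, and let $W$ be an additive subgroup of index $2^b$. Set
$$
D=\lceil9/\kappa^2\rceil,\quad d=Db,\quad M=8D,\quad\gamma=M^{-2},\quad C=D\log(2M+1)+\log8 .
$$
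Choose vectors $\mathbf e_x\in\{-1,+1\}^d$, $x\in F$, with $|\mathbf e_x\cdot\mathbf e_{x'}|\le\kappa d$ whenever $x\ne x'$. They exist because, by Hoeffding's inequality, random vectors fail with probability at most $n^2e^{-\kappa^2d/2}<1$.

For $\mathbf u$ uniform in $\{-M,\dots,M\}^d$, Hoeffding's inequality gives
$$
\mathbb P[|\mathbf u\cdot\mathbf e_x|>\kappa d]\le2e^{-\kappa^2d/(2M^2)}\le2e^{-4\gamma b}.
$$
Let $U$ be the set of those $\mathbf u$ for which at most $4e^{-4\gamma b}n$ points $x$ have $|\mathbf u\cdot\mathbf e_x|>\kappa d$. By Markov's inequality, $|U|\ge\frac12(2M+1)^d$. Define
$$
\mathscr V=U\times(F\setminus\{0\}),\qquad\mathscr C=\{-M-2,\dots,M+2\}^d\times W .
$$
A type or center with first component $\mathbf u$ is assigned the function $x\mapsto\mathbf u\cdot\mathbf e_x/d$. Finally, set
$$
\Phi\big((\mathbf u,\theta),\{x,x'\}\big)=\big(\mathbf u+\mathbf e_x+\mathbf e_{x'},\ \theta(x+x')\big)\qquad\text{whenever }\theta(x+x')\in W .
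$$

Properties (c) and (e) are immediate.

For (a), we have $|\mathscr C|\ge|W|=4^b$ and $\frac n4(2M+1)^d\le|\mathscr V|\le n(2M+1)^d=e^{Cb}$. Also $\big(\frac{2M+5}{2M+1}\big)^d\le e^{2d/M}=e^{b/4}\le2^{b/2}$. Hence $|\mathscr V|/|\mathscr C|\ge2^{b/2}/4\ge e^{b/4}$ for $b\ge15$.

For (b), among $2^b+1$ points there are two with $\theta x$ and $\theta x'$ in the same coset of $W$. The field has characteristic two, so $\theta(x+x')\in W$.

For (d), the center and the pair together determine the type, since $x+x'\ne0$. Thus $p\ne p'$, and we can write $p=\{x,x'\}$ with $x\notin p'$. The first components of $v$ and $v'$ satisfy
$$
\mathbf u'-\mathbf u=\mathbf e_x+\mathbf e_{x'}-\sum_{x''\in p'}\mathbf e_{x''}.
$$
Taking the inner product with $\mathbf e_x/d$ gives at least $1-3\kappa$. ∎

## Appendix B. Fluctuations of covering numbers – Lower bound

*Proof of Theorem 2.* By scaling, assume $\rho=1$. Apply Lemma 1 with a fixed $\kappa\in(0,\frac{1-\lambda}5)$ and $b=\lfloor\frac{\log m}{4C}\rfloor$. Set $c=\frac\gamma{5C}$ and $a=k\log|\mathscr C|$. For large $m$, these choices and (a) give
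$$
k\le e^{\gamma b},\qquad n\le m^{1/4},\qquad k|\mathscr V|\le\sqrt m,\qquad ck\log m\le a\le k\log m,
$$
as well as
$$
k\log|\mathscr V|\ge a+kb/4\ge(1+c)a. \tag{3}
$$

**The distribution.** Let $\mathscr X$ be the disjoint union of $F$ and $Y=\{1,\dots,k\}\times\mathscr V$. Each point of $F$ has mass $(\log2)/m$. The remaining mass is spread uniformly over $Y$.

**The hypotheses.** For $T\subseteq F$, let $\Phi(v,T)$ denote the set of all defined values $\Phi(v,p)$ with $p\subseteq T$. For $\mathbf v=(v_1,\dots,v_k)\in\mathscr V^k$, let
$$
G_{\mathbf v}=\{x\in F:\ |g_{v_i}(x)|\le\kappa\text{ for all }i\}.
$$
Call $T$ *admissible* for $\mathbf v$ if $T\subseteq G_{\mathbf v}$ and $|T|\ge\frac12|G_{\mathbf v}|+2^b+1$. Write $[\,\cdot\,]_1$ for truncation to $[-1,1]$. For admissible $T$, define $h_{\mathbf v,T}$ on $x\in F$ and $(i,w)\in Y$ by
$$
h_{\mathbf v,T}(x)=\big[2\max_ig_{v_i}(x)-1\big]_1,\qquad
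h_{\mathbf v,T}(i,w)=\begin{cases}+1&\text{if }w=v_i,\\-1&\text{if }\Phi(v_i,T)\cap\Phi(w,F)=\emptyset,\\0&\text{otherwise.}\end{cases}
$$
The first two cases are exclusive, because $\Phi(v_i,T)\neq\emptyset$ by (b). For $\mathbf z\in\mathscr C^k$, define
$$
f_{\mathbf z}(x)=\big[2\max_ig_{z_i}(x)-1\big]_1,\qquad
f_{\mathbf z}(i,w)=\begin{cases}+\frac12&\text{if }z_i\in\Phi(w,F),\\-\frac12&\text{otherwise.}\end{cases}
$$
Let $\mathscr H$ consist of all the functions $h_{\mathbf v,T}$ and $f_{\mathbf z}$. Let $A$ be the set of points of $F$ that occur in $S$, and put
$$
\xi_{\mathbf v}=|A\cap G_{\mathbf v}|-\tfrac12|G_{\mathbf v}|.
$$

**Step 1: if $\xi_{\mathbf v}\le0$ for all $\mathbf v$, then $\log\mathcal N_\infty(\mathscr H,\frac12,S)\le a$.**

Fix $h=h_{\mathbf v,T}$. Admissibility gives $|T\setminus A|\ge2^b+1$. By (b), for each $i$ there is a pair $p_i\subseteq T\setminus A$ for which $z_i=\Phi(v_i,p_i)$ is defined. We compare $h$ with $f_{\mathbf z}$ on $S$.

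- A point $x\in A$ lies in no $p_i$. So (c) gives $|h(x)-f_{\mathbf z}(x)|\le4\kappa<\frac12$.
- If $h(i,w)=1$, then $w=v_i$. So $z_i\in\Phi(w,F)$ and $f_{\mathbf z}(i,w)=\frac12$.
- If $h(i,w)=-1$, then $z_i\in\Phi(v_i,T)$ is not in $\Phi(w,F)$. So $f_{\mathbf z}(i,w)=-\frac12$.
- If $h(i,w)=0$, the distance is $\frac12$.

The $|\mathscr C|^k=e^a$ functions $f_{\mathbf z}$ therefore cover $\mathscr H$ on $S$.

**Step 2: if $\xi_{\mathbf v}\ge2^b+1$ for all $\mathbf v$ and $S$ contains $Y$, then $\log\mathcal N_\infty(\mathscr H,\lambda,S)\ge(1+c)a$.**

Each set $T_{\mathbf v}=A\cap G_{\mathbf v}$ is admissible. Write $h_{\mathbf v}=h_{\mathbf v,T_{\mathbf v}}$. Take $\mathbf v\ne\mathbf v'$ and an index $i$ with $v_i\ne v_i'$.

If $\Phi(v_i,T_{\mathbf v})\cap\Phi(v_i',F)=\emptyset$, then $h_{\mathbf v}=-1$ and $h_{\mathbf v'}=+1$ at the sample point $(i,v_i')$.

Otherwise, $\Phi(v_i,p)=\Phi(v_i',p')$ for some $p\subseteq T_{\mathbf v}$ and some $p'$. By (d), there is $x\in p\subseteq A\cap G_{\mathbf v}$ with
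$$
g_{v_i'}(x)\ge g_{v_i}(x)+1-3\kappa\ge1-4\kappa .
$$
Thus $h_{\mathbf v'}(x)\ge1-8\kappa$. Since $x\in G_{\mathbf v}$, we also have $h_{\mathbf v}(x)\le2\kappa-1$.

In both cases the two functions differ on $S$ by at least $2-10\kappa>2\lambda$, so no ball of radius $\lambda$ contains both. A cover needs at least $|\mathscr V|^k$ balls, and (3) applies.

**Step 3: each of the two events has probability at least $\frac12-o(1)$.**

Each point of $Y$ has mass at least $1/(2\sqrt m)$. So $S$ contains $Y$ except with probability at most $\sqrt m\,e^{-\sqrt m/2}$.

The number of draws falling in $F$ is binomial with parameters $m$ and $q=n(\log2)/m$. By Le Cam's inequality, it is within $mq^2\le m^{-1/2}$ in total variation of a Poisson variable with the same mean. With a Poisson number of draws, the points of $F$ occur independently, each with probability $1/2$. We may therefore treat $A$ as a uniformly random subset of $F$.

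Write $\xi_{\mathbf v}=(|A|-\frac n2)-\zeta_{\mathbf v}$, where $\zeta_{\mathbf v}=|A\setminus G_{\mathbf v}|-\frac12|F\setminus G_{\mathbf v}|$. By (e), $|F\setminus G_{\mathbf v}|\le4ke^{-4\gamma b}n$. For fixed $\epsilon>0$, Hoeffding's inequality and a union bound give
$$
\mathbb P\Big[\max_{\mathbf v}|\zeta_{\mathbf v}|>\epsilon\sqrt n\Big]\le2\exp\Big(Cbk-\frac{\epsilon^2e^{4\gamma b}}{2k}\Big)\le2\exp\Big(Cbe^{\gamma b}-\frac{\epsilon^2e^{3\gamma b}}2\Big)\longrightarrow0 .
$$
Moreover, $2^b+1=n^{1/3}+1\le\epsilon\sqrt n$ for large $m$. Outside an event of vanishing probability, Step 1 thus applies when $|A|-\frac n2\le-\epsilon\sqrt n$, and Step 2 applies when $|A|-\frac n2\ge2\epsilon\sqrt n$. The central limit theorem, followed by $\epsilon\to0$, completes the proof. ∎

## Appendix C. Relative deviation margin bounds – Observed covering numbers

Consider a Poisson process on $(\mathscr X\times\{\pm1\})\times[0,1]$ with intensity $m\,\mathscr D\otimes du$, and call the last coordinate *time*. Let $S_u$ be the sample of points with time at most $u$, with their times forgotten. Write $\mu_h=mR(h)$, and let $k_h$ be the number of points of $S_1$ with $yh(x)<\rho$.

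A pair of samples $(T,Z)$ is *realized* by $h$ if $yh(x)<0$ on $T$ and $yh(x)\ge\rho$ on $Z$. Let $\mathscr P(S_u)$ be the set of subsamples $T\subseteq S_u$ for which some $h$ realizes $(T,S_u\setminus T)$. Fix a minimum cover on $S_{1/2}$. For $u\le\frac12$, every $T\in\mathscr P(S_u)$ has the form
$$
T=\{(x,y)\in S_u:\ yf(x)<\rho/2\}\quad\text{for some center }f\text{ of this cover.} \tag{4}
$$

We use two facts (Last and Penrose, 2017, Theorems 20.4 and 4.4).

- *Harris inequality.* Two bounded nonincreasing functions of a Poisson process are nonnegatively correlated.
- *Mecke formula.* If $Z$ is a Poisson sample of mean size $\nu$ and $\varphi\ge0$, then $\mathbb E\sum_{T\subseteq Z}\varphi(T,Z\setminus T)=\sum_{n\ge0}\frac{\nu^n}{n!}\mathbb E\,\varphi(z_1^n,Z)$, where $z_1^n\sim\mathscr D^n$ is independent of $Z$.

Below, $\psi$ is any $[0,1]$-valued function of a sample that does not increase when points are added.

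**Lemma 8.** *Let $\eta\in(0,\frac12]$, and let $w\colon\mathbb N\to[0,1]$ satisfy $2\eta\,w(n+1)\le w(n)$ for all $n\ge0$. Then*
$$
\mathbb E\Big[\psi(S_1)\sup_h\,(1-\eta)^{k_h}\sum_{n\ge0}w(n)\frac{(\eta\mu_h)^n}{n!}\Big]\le\mathbb E\Big[\psi(S_{1/2})\sum_{T\in\mathscr P(S_\eta)}w(|T|)\Big].
$$

*Proof.* Split $S_1=Z+B+B'$ according to the time intervals $[0,\eta]$, $(\eta,\frac12]$ and $(\frac12,1]$. Let $T$ be a Poisson sample of mean size $m/2$, independent of everything else. Define
$$
\varphi(T,Z)=(2\eta)^{|T|}\,w(|T|)\,1_{(T,Z)\text{ is realized by some }h}.
$$
Given $S_1$, a fixed $h$ has margin at least $\rho$ on all of $Z$ with probability $(1-\eta)^{k_h}$. Given $|T|=n$, it errs on all of $T$ with probability $R(h)^n$. The supremum is therefore at most $e^{m/2}\,\mathbb E[\varphi(T,Z)\mid S_1]$.

The condition on $w$ makes $\varphi$ nonincreasing in $T$. The samples $B'$ and $T$ are independent and have the same law. The Harris inequality, applied conditionally on $Z$ and $B$, gives
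$$
e^{m/2}\,\mathbb E[\psi(Z+B+B')\,\varphi(T,Z)]\le e^{m/2}\,\mathbb E[\psi(Z+B+T)\,\varphi(T,Z)].
$$
Expanding over $n=|T|$, the right side equals
$$
\sum_n\frac{(\eta m)^n}{n!}\,w(n)\,\mathbb E\big[\psi(Z+B+z_1^n)\,1_{(z_1^n,Z)\text{ is realized}}\big].
$$
The Mecke formula turns this into the claimed bound. ∎

The best $\eta$ depends on $R(h)$. The next proof handles all values of $R(h)$ at a constant cost by choosing $\eta$ through a stopping rule.

**Lemma 9.** *For $t\ge3$, let $\mathcal E_t$ be the event that $k_h<\mu_h-\sqrt{2t\mu_h}$ for some $h$. With $I=\mathbb E[\psi(S_{1/2})N(S_{1/2})]$,*
$$
\mathbb E[\psi(S_1)1_{\mathcal E_t}]\le11e^{-t}I .
$$

*Proof.* For a witness $h$, write $\mu=\mu_h$ and $r=\sqrt{2t/\mu}\in(0,1)$. Let $g(u)=u+(1-r)\log(1-u)$. Then $t=\mu r^2/2$ and $e^{\mu u}(1-u)^{k_h}\ge e^{\mu g(u)}$.

*Witnesses with $r\ge\frac12$.* Here $g(\frac12)\ge r^2/2$, because $(1+r)/2\ge\log2$. By (4) and Lemma 8 with $\eta=\frac12$ and $w\equiv1$, these witnesses contribute at most $e^{-t}I$.

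*Witnesses with $r<\frac12$.* For integers $j\ge0$, let $\eta_j=2t/\max(j,6t)\le\frac13$ and
$$
w_j(n)=(2/3)^{(j-n)_+}\;\mathbb P[\mathrm{Bin}(n,\eta_{j+1}/\eta_j)\le j].
$$
Each pair $(\eta_j,w_j)$ satisfies the assumption of Lemma 8. We sum the resulting inequalities over $j$.

Consider first the right sides. Given $S_{\eta_j}$ and $S_{1/2}$, the times of the points of $S_{\eta_j}$ are independent and uniform on $[0,\eta_j]$. So, without changing the expectation, we may replace the binomial probability in $w_j(|T|)$ by the indicator that at most $j$ points of $T$ have time at most $\eta_{j+1}$.

For a center $f$, let $n_j$ be the size of the set (4) at $u=\eta_j$. This sequence is nonincreasing. Let $j_f=\max\{j:n_j\ge j\}$. For $j<j_f$ we have $n_{j+1}>j$, so the indicator vanishes. For $j>j_f$ we have $n_j\le j_f$, so the weight is at most $(2/3)^{j-j_f}$. Each center thus contributes at most $3$, and the right sides sum to at most $3I$.

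For the left sides, let $J$ be a Poisson counting process of rate $\mu$. Put
$$
j^*=\max\{j:J_{\eta_j}\ge j\},\qquad s=\max(j^*,6t),\qquad\tau=\eta_{j^*}=2t/s .
$$
We have $\mathbb E\,w_j(J_{\eta_j})\ge\mathbb P[J_{\eta_j}\ge j,\ J_{\eta_{j+1}}\le j]=\mathbb P[j^*=j]$. Therefore
$$
\sum_j(1-\eta_j)^{k_h}\sum_nw_j(n)\frac{(\eta_j\mu)^n}{n!}\ \ge\ \mathbb E\big[e^{\mu g(\tau)}\big]. \tag{5}
$$

Let $\beta=2t/r$. The variable $J_{2t/j}$ has mean and variance $\beta^2/j$. By Chebyshev's inequality, it deviates from its mean by at least $|j-\beta^2/j|$ with probability at most $\beta/(4(j-\beta)^2)$. Apply this at $j=\lceil\beta+\sqrt\beta\rceil$, using $\eta_j\le2t/j$. Apply it also at $j=\lfloor\beta-\sqrt\beta\rfloor$ if that integer exceeds $6t$. With probability at least $\frac12$,
$$
j^*<\beta+\sqrt\beta\qquad\text{and}\qquad s>\beta-\sqrt\beta-1 .
$$
We claim that $\mu g(\tau)\ge t-\frac12$ on this event. Note that $g(r)\ge r^2/2$ and
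$$
\mu\big(g(r)-g(\tau)\big)=\mu\int_r^\tau\frac{u-r}{1-u}\,du\le\frac{\mu(\tau-r)^2}{2(1-\max(r,\tau))}=\frac{\tau(s-\beta)^2}{2s\,(1-\max(r,\tau))}. \tag{6}
$$
There are three cases.

- If $s\ge\beta$ and $s=6t$, then $\tau=\frac13$ and $r\in[\frac13,\frac12]$. The difference $g(\frac13)-r^2/2$ is concave in $r$ and positive at both endpoints, so $\mu g(\tau)\ge t$.
- If $s\ge\beta$ and $s=j^*$, then $(s-\beta)^2\le\beta\le s$. So (6) is at most $\frac13$.
- If $s<\beta$, then $r<\tau\le\frac13$. From $\beta-\sqrt\beta<s+1$ and $s\ge18$, we get $\beta-s<\frac32+\sqrt{s+5/4}\le\sqrt{2s}$. So (6) is at most $\frac12$.

Thus (5) is at least $\frac12e^{t-1/2}$, and these witnesses contribute at most $6\sqrt e\,e^{-t}I$. Finally, $1+6\sqrt e<11$. ∎

*Proof of Theorem 6.* The definition of $\mathcal E_t$ applies to any sample, with $\mu_h=mR(h)$ held fixed. For $\nu\ge1$, take $\psi=1_{N\le\nu}$. The function $\psi1_{\mathcal E_t}$ does not increase when points are added, and a Poisson variable of integer mean $m$ is at most $m$ with probability at least $\frac12$. Writing $N'=N(S_{1/2})$, Lemma 9 therefore gives, for $S\sim\mathscr D^m$ and $t\ge3$,
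$$
\mathbb P[S\in\mathcal E_t,\ N(S)\le\nu]\le22e^{-t}\,\mathbb E[N'1_{N'\le\nu}].
$$
Let $t(\nu)=\log\frac{60\nu}{e\delta}$, which is at least $3$. If the inequality of the theorem fails on $S$, then $S\in\mathcal E_{t(\nu)}$ for every $\nu\in[N(S),eN(S)]$. This interval has measure one under $d\nu/\nu$. The probability of failure is thus at most
$$
\int_1^\infty\mathbb P[S\in\mathcal E_{t(\nu)},\ N(S)\le\nu]\,\frac{d\nu}\nu\ \le\ \frac{22e\,\delta}{60}\;\mathbb E\Big[N'\int_{N'}^\infty\frac{d\nu}{\nu^2}\Big]=\frac{22e}{60}\,\delta<\delta .\qquad∎
$$
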